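# A Short Proof of the Lower Bound for Always Informative Securities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Ruberry, and Wortman Vaughan showed that a prediction market on a finite state space needs at least $\min(|E|,|\bar E|)-1$ linearly independent securities to be informative on an event $E$ under every signal structure. We give a short, self-contained proof. It reads a prior and two traders' signals directly from two linear dependences, and one identity then gives all of the traders' posteriors. The same identity removes the $-1$: in their model, for any event other than the empty set and the whole space, exactly $\min(|E|,|\bar E|)$ securities are necessary and sufficient.

## 1 INTRODUCTION

The organizer of a prediction market hopes that its prices will reflect everything the traders know. Offering a security on the event of interest does not ensure this, and adding a related security may not help.

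**Example 1.** *A firm wants to know whether a product will ship on time. There are six states, and it ships on time in $E=\{\omega_1,\omega_2,\omega_3\}$. The firm offers a security $x_1$ on this event and a security $x_2$ on sales. Two traders each see a sign.*

| | $\omega_1$ | $\omega_2$ | $\omega_3$ | $\omega_4$ | $\omega_5$ | $\omega_6$ |
|---|---|---|---|---|---|---|
| $x_1$ | 1 | 1 | 1 | 0 | 0 | 0 |
| $x_2$ | 0 | 1 | 2 | 0 | 1 | 3 |
| Prior | 0.1 | 0.2 | 0.1 | 0.2 | 0.3 | 0.1 |
| Trader 1 sees | + | − | + | + | − | + |
| Trader 2 sees | + | − | + | − | + | − |

*Either trader, on seeing either sign, values the securities at $(0.4,\,1)$, so their reports reveal nothing. Yet together they know the answer, because the product ships on time exactly when their signs match.*

Chen, Ruberry, and Wortman Vaughan [1] call a market *always informative* on $E$ if it avoids such failures whatever the traders' signals may be. Their Theorem 4, which we take to be their main theorem, says that such a market has at least $\min(|E|,|\bar E|)-1$ linearly independent securities, where $\bar E$ is the complement of $E$.

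We work in their model, with finitely many states and signals given by arbitrary partitions.

- In Section 4.1, we prove their theorem in three short paragraphs, using only the definitions and elementary linear algebra.

- In Section 4.2, we show that the exact number of securities needed for a nonempty proper event is $\min(|E|,|\bar E|)$. Their characterization of complete markets follows as a corollary.

- In Section 4.3, we give a direct proof of their contrasting result that one security suffices when the signal structure is known and the pooled signals identify the state.

## 2 RELATED WORK

Geanakoplos and Polemarchakis [6] observed that agents who exchange posteriors can agree without pooling their information. Dawid and Mortera [2] present their example as a parity check on two coins. Ostrovsky [7], building on DeMarzo and Skiadas [3], showed that separability governs aggregation by strategic traders, and that Arrow-Debreu and additive securities are separable. Galanis and Mikhalishchev [5] classify the single securities that are separable under every signal structure whose pooled signals identify the state.

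The closest work is the proof in [1], which is the only earlier proof of the lower bound known to us. It first turns a rank deficiency into two distributions on $E$ with equal expected payoffs, by perturbing the uniform distribution (the argument of their Proposition 1). It then subtracts these distributions, splits the difference into positive and negative parts, and normalizes the parts. After repeating this on $\bar E$, it assembles the four parts into a prior and a parity signal structure.

We keep the parity structure, and the idea of using it here belongs to [1]. For one choice of scaling, our prior and signals agree with theirs on the prior's support. Splitting a dependence by sign is also familiar from the proof of Radon's theorem [8]. Our simplification is to work with the dependences themselves: under the prior $|h|$, the posteriors given the sign of a dependence $h$ are $|h|\pm h$. This removes the perturbation argument and all eight intermediate distributions, and it also leads to the sharp bound.

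We know of no earlier statement of the sharp bound. Ruberry's dissertation [9] has a chapter on the same design problem, which we have not been able to consult.

## 3 THE MODEL

The three numbered definitions below are those of [1]. None depends on the trading mechanism, so we do not describe one.

### 3.1 Modeling Securities

Let $\Omega$ be a finite set of states. A *market* is a vector $\mathbf X=(x_1,\dots,x_m)$ of securities $x_j:\Omega\to\mathbb R$, and its *value* under a distribution $P$ is $\mathrm E_P[\mathbf X]$. We write $r$ for the largest number of linearly independent securities in $\mathbf X$, and

$$L=\operatorname{span}(1,x_1,\dots,x_m)\subseteq\mathbb R^\Omega .$$

Thus $\dim L\le r+1$. The *Arrow-Debreu security* of a state is the indicator of that state.

We say that $\mathbf X$ is *complete on* $A\subseteq\Omega$ if the vectors $(1,\mathbf X(\omega))$, $\omega\in A$, are linearly independent. Since row rank equals column rank, this means that every function on $A$ is the restriction of a member of $L$. In particular, it forces $r\ge|A|-1$. A market is *complete* if it is complete on $\Omega$.

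### 3.2 Modeling Informativeness

A *signal structure* $\Pi=(\Pi_1,\dots,\Pi_n)$ assigns each trader a partition of $\Omega$. In state $\omega$, trader $i$'s *signal* is the cell $\Pi_i(\omega)$ containing $\omega$. The *pooled signal* is $\Pi(\omega)=\bigcap_i\Pi_i(\omega)$. Pooled signals need not be singletons, and priors need not have full support.

**Definition 1** (Separability). *A prior $P$ gives a* consensus *at $\vec v$ if $\mathrm E_P[\mathbf X\mid\Pi_i(\omega)]=\vec v$ for all traders $i$ and all $\omega$ with $P(\omega)>0$. The market is* separable *under $\Pi$ if every such consensus also satisfies $\mathrm E_P[\mathbf X\mid\Pi(\omega)]=\vec v$ for all $\omega$ with $P(\omega)>0$.*

Averaging over one trader's signals shows that any consensus has $\vec v=\mathrm E_P[\mathbf X]$.

**Definition 2** (Distinguishability). *Consider the distributions that are concentrated on some single pooled signal. The market* distinguishes *$E$ under $\Pi$ if any two of them that give $\mathbf X$ the same value also give $E$ the same probability.*

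**Definition 3** (Informativeness). *The market is* informative *on $E$ under $\Pi$ if it is separable and distinguishes $E$ under $\Pi$. It is* always informative *on $E$ if this holds for every $\Pi$.*

## 4 SECURITY DESIGN

### 4.1 Always Informative Securities

The second sentence of the following theorem is Theorem 4 of [1].

**Theorem 1.** *A market that is always informative on $E$ is complete on $E$ or complete on $\bar E$. In particular, it has at least $\min(|E|,|\bar E|)-1$ linearly independent securities.*

*Proof.* Suppose it is complete on neither. Then the vectors $(1,\mathbf X(\omega))$ have a nonzero linear dependence $f\in\mathbb R^\Omega$ supported in $E$, and another, $g$, supported in $\bar E$. Scale them so that $P=|f|+|g|$ is a probability distribution. Both $h_1=f+g$ and $h_2=f-g$ satisfy

$$|h_i|=P,\qquad \sum_\omega h_i(\omega)=0,\qquad \sum_\omega h_i(\omega)\mathbf X(\omega)=0. \tag{1}$$

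Take $P$ as the prior, and let trader $i$ observe the sign of $h_i$. The sign $0$ has probability zero.

By (1), the function $P\pm h_i$ equals $2P$ where $\pm h_i>0$, vanishes elsewhere, and sums to one. It is therefore trader $i$'s posterior on seeing the sign $\pm$. By (1) again, it gives $\mathbf X$ the value $\vec v=\mathrm E_P[\mathbf X]$. So there is a consensus at $\vec v$, and by separability every pooled posterior gives $\mathbf X$ the value $\vec v$.

On the support of $P$, the two signs match in $E$ and differ in $\bar E$. The pooled posterior therefore gives $E$ probability one at a state where $f\ne0$, and probability zero at a state where $g\ne0$. These two posteriors give $\mathbf X$ the same value, so the market does not distinguish $E$, a contradiction. $\square$

Example 1 is this construction with $f=(1,-2,1,0,0,0)/10$ and $g=(0,0,0,2,-3,1)/10$.

### 4.2 The Exact Number of Securities

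The market in Example 1 has as many securities as the bound of Theorem 1 requires. The next result shows that no other pair of securities would have been always informative either.

**Theorem 2.** *Let $\emptyset\ne E\ne\Omega$. A market that is always informative on $E$ has at least $\min(|E|,|\bar E|)$ linearly independent securities. The Arrow-Debreu securities of the states in the smaller of $E$ and $\bar E$ are always informative on $E$, and so attain this bound.*

The proof uses two observations. The first reuses the distributions $|h|\pm h$.

**Proposition 1.** *If a market is always informative on $E$, then the indicator $1_E$ lies in $L$.*

*Proof.* Let $h$ be a nonzero vector orthogonal to $L$, scaled so that $\sum_\omega|h(\omega)|=1$. Then $|h|+h$ and $|h|-h$ are distributions that give $\mathbf X$ the same value. Apply distinguishability to the signal structure in which every partition is $\{\Omega\}$. It shows that these distributions give $E$ the same probability, so $h$ is orthogonal to $1_E$. Hence $1_E\in(L^\perp)^\perp=L$. $\square$

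The second is Ostrovsky's observation about Arrow-Debreu securities [7], which we prove in the form needed here.

**Proposition 2.** *The Arrow-Debreu securities of the states in a set $S$ are always informative on every $E\subseteq S$ and on its complement.*

*Proof.* The value of these securities lists the probabilities of the states in $S$, so it determines the probabilities of $E$ and $\bar E$.

For separability, let $P$ give a consensus at $\vec v$. If $\vec v=0$, then $P(S)=0$ and every pooled posterior gives the value $0$. Otherwise some $s\in S$ has $v_s>0$, and every signal of positive probability contains $s$. Each trader then has a single signal of probability one. The pooled posterior is thus $P$ itself, which gives the value $\vec v$. $\square$

*Proof of Theorem 2.* By Theorem 1, an always informative market is complete on some $A\in\{E,\bar E\}$. Restriction therefore maps $L$ onto $\mathbb R^A$. Its kernel contains the nonzero function $1_{\bar A}$, which lies in $L$ because $1$ and $1_E$ do. Thus $r+1\ge\dim L\ge|A|+1$. Proposition 2 gives the matching market. $\square$

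The same two observations recover Theorem 3 of [1].

**Corollary 1.** *The markets that are always informative on every event are exactly the complete markets.*

*Proof.* If a market is always informative on every event, then $L$ contains every indicator by Proposition 1, so $L=\mathbb R^\Omega$.

Conversely, two distributions give $\mathbf X$ the same value exactly when their difference is orthogonal to $L$. Definitions 1 and 2 involve only such equalities of values, so they depend on the market only through $L$. A complete market has the same $L$ as the market of all Arrow-Debreu securities, and Proposition 2 applies with $S=\Omega$. $\square$

### 4.3 Fixed Signal Structures

Theorem 5 of [1] shows that knowing the signal structure can reduce the requirement to one security. Its proof encodes signals by powers of ten and invokes Ostrovsky's theorem on additive securities. Only the order of the payoffs matters, and this permits a direct proof. The step in which one trader's signals separate low payoffs from high ones also underlies the threshold condition of Galanis [4].

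**Theorem 3.** *If every pooled signal of $\Pi$ is a singleton, then some single security with payoffs $1,\dots,|\Omega|$ is informative on every event under $\Pi$.*

*Proof.* Order each trader's signals arbitrarily. List the states in lexicographic order of $(\Pi_1(\omega),\dots,\Pi_n(\omega))$, and let $x(\omega)$ be the position of $\omega$ in the list. The distributions in Definition 2 are point masses and $x$ is injective, so $x$ distinguishes every event.

Suppose a prior has at least two states in its support, and let $i$ be the first trader whose signal varies on that support. On the support, every payoff under an earlier signal of $i$ is smaller than every payoff under a later one. Trader $i$'s expectation therefore varies, and there is no consensus. So only a point mass can give a consensus, and for a point mass the pooled posterior equals the prior. Hence $x$ is separable. $\square$

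## 5 CONCLUSION

If a market on a finite state space has a dependence $f$ inside an event and a dependence $g$ outside it, then two traders can hold the posteriors $|f|+|g|\pm f\pm g$. They agree on the value of every security, although their signals together decide the event. This proves the lower bound of [1]. It also leads to an optimal design for an organizer who must allow for every signal structure, which is to offer one security for each state on the smaller side of the event. We have not revisited the aggregation theorems or the NP-hardness result of [1], and our proofs do not use them.
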